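# Optimal Two-Sided Regret under Partial Feedback via Leader Freezing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely an online learner with partial feedback can match the loss of the best fixed decision from both sides. With full information, Follow the Regularized Leader keeps its regret within $\pm O(\sqrt T)$, a property that underlies fairness-preserving online learning. Its gradient-based version, however, can have regret $-\Omega(T)$. For Lipschitz convex losses in any fixed dimension $d$, we prove that the minimax expected *absolute* regret is $\tilde\Theta(T^{\max\{2/3,\,(d+2)/(d+4)\}})$ with first-order feedback and $\tilde\Theta(T^{(d+4)/(d+6)})$ with zeroth-order feedback. For $K$-armed bandits it is $\Theta((K\ln K)^{1/3}T^{2/3})$. In each model we also obtain the optimal trade-off between the worst-case and best-case guarantees. Our algorithm for convex losses combines a simple controller with an estimator that adapts to the curvature of the cumulative loss. As an application, we find the optimal rate for preserving equalized error rates across two groups under partial feedback.

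## 1 Introduction

A regret bound promises that a learner is not much worse than the best fixed decision. Some applications also need it to be not much better. Suppose a service is offered to two groups, and every available predictor has the same error rate on both. A learner that far outperforms the best predictor on just one group creates a disparity that none of the predictors had. Blum et al. (2018) prevent this by using a learner whose regret is bounded from below as well as from above.

Such *two-sided* bounds are well understood when each loss function is revealed in full. Follow the Regularized Leader (FTRL) with a fixed regularizer has nonnegative regret on linear losses (Gofer & Mansour, 2016). Guzmán et al. (2021) extended this to convex losses and obtained best-case bounds for adaptive regularizers. Their algorithms minimize the sum of all past loss functions in every round. They also showed that the usual remedy for this expense, replacing each loss by its linearization, can produce regret $-\Omega(T)$.

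That counterexample concerns one algorithm. It leaves open whether *any* learner can have two-sided regret guarantees when it observes only gradients and values at the points it plays, or only its own loss. The standard reductions do not answer this, because the convexity inequality behind them holds in one direction only.

We answer the question for both kinds of feedback and for multi-armed bandits. The obstacle is informational. Later losses can make any decision the best one, so a two-sided learner must keep measuring decisions that it already knows to be poor. We show that the cost of these measurements determines the rates in Table 1.

| Feedback | Minimax $\mathbb E\lvert\mathrm{Reg}_T\rvert$ | Unavoidable negative regret when regret is of order $\sqrt T$ |
|---|---|---|
| $K$-armed bandit | $(K\ln K)^{1/3}T^{2/3}$ | $K^{1/4}T^{3/4}\sqrt{\ln K}$ |
| First-order, $d\le2$ | $T^{2/3}$ | $T^{3/4}$ |
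| First-order, $d\ge2$ | $T^{(d+2)/(d+4)}$ | $T^{(d+1)/(d+2)}$ |
| Zeroth-order | $T^{(d+4)/(d+6)}$ | $T^{(d+3)/(d+4)}$ |

**Table 1.** Rates for large $T$. The first row is tight up to universal constants, and its last entry refers to regret of order $\sqrt{KT}$. The other rows are tight up to logarithmic factors for each fixed $d$.

**Contributions.**

- We reduce two-sided regret to ordinary regret and estimation of the cumulative loss. The reduction needs neither convexity nor any stability property of the underlying learner.
- We estimate an adversarial sum of nonsmooth convex functions uniformly, with at most one query to each function and a near-optimal number of queries in total.
- We prove matching lower bounds. In dimension $\Omega(\ln T)$, *every* no-regret first-order method has expected regret $-\Omega(T)$ on some sequence.
- We determine the bandit trade-off up to constants, and show that preserving equalized error rates is equivalent to controlling absolute regret.

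### 1.1 Related Work

**Best-case regret.** The closest works are Gofer & Mansour (2016), Blum et al. (2018) and Guzmán et al. (2021). Their positive results assume full information. We know of no earlier minimax rates for two-sided regret under partial feedback. Alternating between a leader and a safe learner appears in FlipFlop (de Rooij et al., 2014), where the purpose is to make regret smaller.

**Regret versus identification.** In stochastic bandits, small regret limits both best-arm identification (Bubeck et al., 2009) and estimation (Simchi-Levi & Wang, 2023). The latter trade-off has the same square-root form as our bandit result. Abbasi-Yadkori et al. (2018) study adversarial best-arm identification. Our learner is never asked for an estimate or a recommendation, so we must show that bounds on its regret force it to have one.

**Convex smoothing and geometry.** Adaptive smoothing kernels contracted toward the point of interest come from Bubeck et al. (2017). We use a convex extension of the kind used by Fokkema et al. (2024), and multilevel telescoping as in Giles (2008). Our smoothing sets are functional analogues of Macbeath regions (Macbeath, 1952). Lemma B.2 is a variant of the classical covering bounds of Dudley (1974) and Bárány & Larman (1988), and we prove it in the form we need.

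## 2 Leader Freezing

Section 2.1 defines the problem, and Section 2.2 reduces it to two separate requirements. Section 2.3 gives the algorithm and the main theorem. The estimator is constructed in Section 2.4, and Section 2.5 shows that the resulting rates are optimal. All proofs are in Appendix B.

### 2.1 Setting

Nature fixes losses $f_1,\dots,f_T:\mathcal X\to[-1,1]$ from a convex class containing the zero function. The horizon $T\ge2$ is known. In round $t$, the learner plays a possibly random $x_t\in\mathcal X$ and receives feedback that includes $f_t(x_t)$. Write

$$F_t=\sum_{s\le t}f_s,\qquad L_t^*=\min_{x\in\mathcal X}F_t(x),\qquad \mathrm{Reg}_t=\sum_{s\le t}f_s(x_s)-L_t^*.$$

A learner is **$(U,V)$-bounded** if, on every sequence,

$$\mathbb E\,\mathrm{Reg}_T\le U,\qquad \mathbb E\,(-\mathrm{Reg}_T)_+\le V.\tag{1}$$

Such a learner has $\mathbb E|\mathrm{Reg}_T|\le U+2V$. The *minimax absolute regret* $\mathcal R_T$ is the infimum over learners of the supremum over sequences of $\mathbb E|\mathrm{Reg}_T|$.

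In the **convex setting**, $\mathcal X$ is the Euclidean unit ball $\mathbb B\subset\mathbb R^d$, and the losses are convex and 1-Lipschitz. *Zeroth-order feedback* consists of $f_t(x_t)$ alone. *First-order feedback* adds a subgradient at $x_t$ of norm at most one, given by a measurable selection that Nature fixes in advance. Define

$$p=\begin{cases}\max\{2,\ 1+d/2\}&\text{for first-order feedback,}\\ 2+d/2&\text{for zeroth-order feedback.}\end{cases}$$

Positive constants $c_d,C_d$ depend only on $d$ and may change from line to line. The notation $\tilde O,\tilde\Theta$ hides such constants and powers of $\ln T$ that may depend on $d$.

### 2.2 Bounding Two-Sided Regret by Estimation

A learner can keep its regret from moving in either chosen direction. For $s<t$ and every $u\in\mathcal X$,

$$\min_x\,(F_t-F_s)(x)\ \le\ L_t^*-L_s^*\ \le\ (F_t-F_s)(u)+\big(F_s(u)-L_s^*\big).\tag{2}$$

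By the left inequality, a no-regret learner started at time $s$ cannot raise the regret by much. By the right inequality, repeatedly playing an approximate minimizer of $F_s$ cannot lower it by much, however long this continues. We call the second behavior *freezing*.

To choose between the two behaviors, we need two components. The first is a *base learner* that, on each fixed sequence, satisfies

$$\mathbb P(\mathrm{Reg}_T\le R_0)\ge1-T^{-3}.\tag{3}$$

The second is an *estimator*. It takes control of each round independently with probability $n/T$, and we call these the *exploration rounds*. From their feedback alone it maintains functions $\hat F_t$ that attain their minima, with $\hat F_0=0$ and

$$\mathbb P\Big(\max_{t\le T}\sup_{x\in\mathcal X}|\hat F_t(x)-F_t(x)|\le\Gamma\Big)\ge1-T^{-1}.\tag{4}$$

**Proposition 2.1.** *Under (3) and (4), Algorithm 1 is $(R_0+2n+6,\ 4\Gamma+2n+6)$-bounded.*

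The estimation error enters only the best-case guarantee. This separation gives the whole trade-off between $U$ and $V$.

### 2.3 Leader Freezing and Its Regret Bound

> **Algorithm 1: Leader Freezing**
>
> **Input:** base learner, estimator, accuracy $\Gamma$.
>
> For $t=1,\dots,T$:
>
> 1. **Estimate the regret.** Set $\widehat{\mathrm{Reg}}_{t-1}=\sum_{s<t}f_s(x_s)-\min_{x\in\mathcal X}\hat F_{t-1}(x)$.
> 2. **Choose the mode.** Round $t$ is *frozen* if $\widehat{\mathrm{Reg}}_{t-1}<-\Gamma$, and *active* otherwise. A *spell* is a maximal interval of rounds with the same mode.
> 3. **Start a spell if needed.** If an active spell begins, start a new copy of the base learner. If a frozen spell begins, store a minimizer $u$ of $\hat F_{t-1}$ over $\mathcal X$.
> 4. **Play.** In an exploration round, play the estimator's query, and give any running base learner the feedback of the zero function. In other rounds, play $u$ if frozen, and follow the base learner if active.

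Condition (3) is available from earlier work. With first-order feedback, projected gradient descent started at the origin with step $T^{-1/2}$ gives $R_0=\sqrt T$ (Zinkevich, 2003). With zeroth-order feedback, Fokkema et al. (2024) obtain regret $d^{3.5}\sqrt T\,\mathrm{polylog}(T,d,1/\delta)$ with probability $1-\delta$ on any fixed sequence of bounded convex losses. Thus $R_0=\tilde O(\sqrt T)$ in both models.

**Theorem 2.2.** *In the convex setting, for every $n\in[1,T]$, there is a $(U,V)$-bounded learner with*

$$U=R_0+2n+6,\qquad V=C_d\,T\Big(\frac{\ln^{d+3}T}{n}\Big)^{1/p}+2n+6.$$

*Moreover, $\mathcal R_T=\tilde\Theta\big(T^{p/(p+1)}\big)$.*

**Remark 2.3 (Price of the second side).** The exponent of ordinary regret is $1/2$ under both kinds of feedback. The exponent of absolute regret is at least $2/3$, and it tends to one as the dimension grows.

### 2.4 Achieving (4) via Curvature-Adaptive Smoothing

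To share queries among nearby decisions, we estimate smoothed losses. Accuracy $\varepsilon$ at a kink can require a smoothing radius of order $\varepsilon$, and using that radius everywhere is too costly. We therefore smooth at each point over a set on which the *cumulative* loss is nearly affine. A single loss may vary sharply on this set, but it then causes the set to shrink. A potential argument turns this into a bound on the total bias.

First, extend each loss to $\mathbb R^d$ by

$$f(z)=s\,f(z/s)+2(s-1),\qquad s=\max\{1,\|z\|\}.\tag{5}$$

By Lemma B.1, the extension is convex and 5-Lipschitz, and a query at $z$ can be simulated by playing $z/s$. For $x\in\mathbb B$ and $r>0$, define

$$J_t(x,u)=\frac{F_t(x+u)+F_t(x-u)-2F_t(x)}{T}+\|u\|^2,\qquad M_t(x,r)=\{u:J_t(x,u)\le r\}.$$

The function $J_t(x,\cdot)$ is convex, even, zero at the origin, and at least $\|u\|^2$. Hence $M_t(x,r)$ is a symmetric convex body, with

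$$M_t(x,r)\subseteq\sqrt r\,\mathbb B,\qquad M_t(x,ar)\subseteq aM_t(x,r)\quad\text{for }a\ge1.\tag{6}$$

**Parameters and state.** Fix $\varepsilon\in[1/T,1/12]$. Let $\lambda=c_d/\ln(1/\varepsilon)\le1$ for a sufficiently small $c_d$, and let $r_j=12\varepsilon\,2^j$. With first-order feedback, let $m$ be the largest index such that $r_m\le1$. With zeroth-order feedback, let $m=0$.

The estimator stores $\hat F_t$ on an $(\varepsilon/4)$-net $\mathcal N\subset\mathbb B$ of size at most $(9T)^d$. It extends $\hat F_t$ to $\mathbb B$ using the nearest net point, and to $2\mathbb B$ by $\hat F_t(z)=s\hat F_t(z/s)+2t(s-1)$. Define $\hat J_t$ like $J_t$, with $\hat F_t$ in place of $F_t$.

**Kernels.** In round $t$, for each $x\in\mathcal N$, consider independent random vectors $u_0,\dots,u_m$, where $u_j$ is uniform on

$$\hat M_j=\{u\in\mathbb B:\hat J_{t-1}(x,u)\le r_j\}.$$

Put $Y_j=x+\lambda u_j$. For $j<m$, let $Z_j$ be uniform on the segment from $Y_j$ to $Y_{j+1}$, and let $Z_m=Y_m$. Write $k_{j,x}$ for the density of $Z_j$, and set

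$$\phi_{j,x}(z)=\big\langle\nabla f_t(z),\ \mathbb E[Y_j-Y_{j+1}\mid Z_j=z]\big\rangle\quad(j<m),\qquad \phi_{m,x}(z)=f_t(z).$$

Integrating along the segments and telescoping gives

$$\sum_{j=0}^m\int k_{j,x}\,\phi_{j,x}=\mathbb E f_t(Y_0).\tag{7}$$

**Query and update.** Let $\bar k_j=\max_{x\in\mathcal N}k_{j,x}$ and $\Lambda_j=\int\bar k_j$. In an exploration round, draw $j$ uniformly from $\{0,\dots,m\}$ and query a point $Z$ with density $\bar k_j/\Lambda_j$. For every $x\in\mathcal N$, set

$$\hat F_t(x)=\hat F_{t-1}(x)+\frac Tn\,(m+1)\,\Lambda_j\,\frac{k_{j,x}(Z)}{\bar k_j(Z)}\,\phi_{j,x}(Z).\tag{8}$$

In other rounds the stored values do not change. If some $\hat M_j$ has volume zero, the estimator queries the origin and makes no update. This can happen only after an estimation failure.

**Theorem 2.4.** *If $C_d\,\varepsilon^{-p}\ln^{d+3}T\le n\le T$, this estimator satisfies (4) with $\Gamma=\varepsilon T$.*

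### 2.5 Matching Lower Bounds

**Theorem 2.5.** *In the convex setting, every $(U,V)$-bounded learner satisfies*

$$U+V\ge c_d\,T\,U^{-1/p}.$$

*This holds even if all losses have 1-Lipschitz gradients.*

Consequently, Theorem 2.2 is optimal up to logarithmic factors throughout the range $\sqrt T\le n\le T^{p/(p+1)}$. In high dimension, the failure that Guzmán et al. (2021) found for linearized FTRL extends to all first-order learners.

**Proposition 2.6.** *Let $d\ge8\ln(16T)$. If a learner with first-order feedback has expected regret at most $U$ on every sequence, then on some sequence its expected regret is at most $U-\lfloor T/2\rfloor/16$.*

## 3 Bandits and Fairness

### 3.1 Multi-Armed Bandits

Let $\mathcal X$ consist of $K\ge2$ arms with losses in $[0,1]$, and suppose that only $f_t(x_t)$ is observed. Here we can remove the logarithmic slack. The lower bound also holds under a weaker requirement than (1).

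**Theorem 3.1.** *Let $T\ge\max\{K,3\}$.*

*(a) For every $n\in(0,T/2]$, there is a $(U,V)$-bounded learner with*

$$U=4\sqrt{KT}+n,\qquad V=T\sqrt{2K\ln(K+1)/n}+n.$$

*(b) Let $V\ge0$, and suppose that $-V\le\mathbb E\,\mathrm{Reg}_T\le U$ on every sequence. Then, for a universal $c>0$,*

$$U+V\ge c\,T\min\Big\{1,\sqrt{K\ln K/U}\Big\}.$$

*In particular, $\mathcal R_T=\Theta\big(\min\{T,(K\ln K)^{1/3}T^{2/3}\}\big)$.*

Part (a) combines known ingredients: the Tsallis-entropy learner (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021), uniform exploration, and the nonnegative regret of FTRL. The new content is part (b). Its factor $\ln K$ is absent from ordinary bandit regret and from stochastic PAC identification (Even-Dar et al., 2006). It arises because Nature can single out an arm after the opportunity to measure it has passed.

### 3.2 Preserving Equalized Error Rates

Following Blum et al. (2018), suppose that each round has a group label, shown before the learner moves. Consider two groups with $T$ rounds each, in an arbitrary order fixed in advance. Call a sequence *fair* if every $x\in\mathcal X$ has the same total loss on both groups. Let $Y_g$ be the learner's total loss on group $g$. Define $\rho_T$ as the infimum of those $\rho$ for which some learner guarantees

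$$\mathbb E\,\mathrm{Reg}_{2T}\le\rho\qquad\text{and}\qquad\mathbb E|Y_1-Y_2|\le\rho$$

on all fair sequences.

**Corollary 3.2.** *In each of our feedback models, $\mathcal R_T/2\le\rho_T\le2\mathcal R_T$.*

With bandit feedback and $T\ge K\ln K$, the best simultaneous bound on average regret and error-rate disparity is therefore $\Theta((K\ln K/T)^{1/3})$. With full information, $O(\sqrt{\ln K/T})$ is attainable (Blum et al., 2018).

## 4 Discussion and Extensions

### 4.1 Other Feedback Models

Proposition 2.1 applies whenever losses are bounded and the learner observes its own loss. Its proof bounds the regret at all times simultaneously, with high probability. For a new feedback model that has a no-regret learner, only an estimator satisfying (4) is needed.

### 4.2 Remaining Gaps

Our convex bounds leave logarithmic factors and the dependence of constants on $d$ unresolved. The estimator uses a net of size exponential in $d$, and we make no claim of computational efficiency. Finally, Theorem 2.5 concerns the expected negative part of regret. We do not know whether its exponent persists in fixed dimension when only the signed expectation is constrained, as it is in Proposition 2.6 and Theorem 3.1(b).

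## Impact Statement

These results are theoretical. They show that combining fair predictors under partial feedback can create disparities that only additional exploration removes. The guarantee can require giving up attainable accuracy for one group, so whether equalized error rates are the right goal should be decided for each application.

## A Notation

| Symbol | Meaning |
|---|---|
| $F_t,\ \hat F_t,\ L_t^*$ | Cumulative loss, its estimate, and its minimum |
| $U,\ V$ | Bounds on expected regret and on its expected negative part |
| $\mathcal R_T$ | Minimax absolute regret |
| $R_0,\ \Gamma$ | Regret of the base learner and accuracy of the estimator |
| $n$ | Expected number of exploration rounds |
| $p$ | Exponent of $1/\varepsilon$ in the cost of estimation |
| $J_t,\ M_t$ | Regularized second difference and its sublevel sets |
| $\lvert A\rvert$ | Volume of $A$, or its cardinality if $A$ is finite |
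| $\mathrm{TV}$ | Total variation distance |

## B Proofs

### B.1 Proof of Proposition 2.1

Let $\mathcal S$ be the set of exploration rounds. For each $s<T$, give an independent random seed to the copy of the base learner that would start in round $s+1$. Imagine running it on the losses $f_r\mathbf 1\{r\notin\mathcal S\}$ for $r>s$. Given $\mathcal S$, this sequence is fixed. Padding with zero functions shows that (3) applies to each of its prefixes.

There are at most $T^2$ pairs consisting of a copy and a prefix. Hence, with probability at least $1-2/T$, all these regrets are at most $R_0$ and the event in (4) holds. We work on this event. Then $|\widehat{\mathrm{Reg}}_t-\mathrm{Reg}_t|\le\Gamma$ for all $t$. Since $|\mathrm{Reg}_t-\mathrm{Reg}_{t-1}|\le2$,

$$\mathrm{Reg}_t\le2\ \text{ if round }t\text{ is frozen},\qquad \mathrm{Reg}_t\ge-2\Gamma-2\ \text{ if round }t\text{ is active}.\tag{9}$$

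Suppose $t$ lies in an active spell beginning at $s+1$. Either $s=0$ or round $s$ is frozen, so $\mathrm{Reg}_s\le2$. Each exploration round adds at most 2 to the regret against any fixed point. The left inequality in (2) therefore gives

$$\mathrm{Reg}_t\le\mathrm{Reg}_s+R_0+2|\mathcal S|\le R_0+2|\mathcal S|+2.$$

Suppose instead that $t$ lies in a frozen spell beginning at $s+1$. Then $s\ge1$ and round $s$ is active. The stored point satisfies $F_s(u)\le L_s^*+2\Gamma$. The right inequality in (2) gives

$$\mathrm{Reg}_t\ge\mathrm{Reg}_s-2\Gamma-2|\mathcal S|\ge-4\Gamma-2|\mathcal S|-2.$$

Together with (9), this shows that both final bounds hold in every round. We have $\mathbb E|\mathcal S|=n$, and the failure event contributes at most $2T\cdot2/T=4$ to each expectation in (1). ∎

### B.2 Proof of Theorem 2.2

Set $\varepsilon=(C_d\ln^{d+3}T/n)^{1/p}$, which is at least $1/T$ when $C_d$ is large. If $\varepsilon\le1/12$, combine Theorem 2.4 with Proposition 2.1. Otherwise, use $\hat F_t=0$ and $\Gamma=T\le12\varepsilon T$.

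Taking $n=T^{p/(p+1)}$ gives the upper bound on $\mathcal R_T$. A learner with worst-case expected absolute regret $R$ is $(R,R)$-bounded. Theorem 2.5 then gives $2R\ge c_dTR^{-1/p}$, which is the lower bound. ∎

### B.3 Proof of Theorem 2.4

We first prove three lemmas, on the extension, the overlap of the smoothing sets, and the bias.

**Lemma B.1.** *The extension (5) is convex, 5-Lipschitz, and at most 4 in absolute value on $2\mathbb B$. Feedback at $z/s$ determines its value at $z$. If $\|z\|\ne1$, first-order feedback also determines a subgradient at $z$.*

*Proof.* The function $(z,a)\mapsto af(z/a)+2(a-1)$ is jointly convex on $\{a\ge\max(1,\|z\|)\}$. It is nondecreasing in $a$, because for $a'\ge a$ in this set,

$$a'f(z/a')-af(z/a)\ge-(a'-a)-a\|z\|\Big(\frac1a-\frac1{a'}\Big)\ge-2(a'-a).$$

So (5) is its partial minimum over $a$, and is convex. The claims about values follow directly from (5).

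For $\|z\|<1$, subgradients are unchanged. For $\|z\|>1$, let $g$ be the subgradient observed at $w=z/\|z\|$, and put $\kappa=f(w)-\langle g,w\rangle+2\in[0,4]$. For every $z'$, with $s'=\max\{1,\|z'\|\}$,

$$f(z')\ge\kappa s'+\langle g,z'\rangle-2\ge\langle g+\kappa w,z'\rangle-2,$$

and equality holds at $z'=z$. Thus $g+\kappa w$ is a subgradient at $z$. The extension has a subgradient of norm at most 5 almost everywhere, so it is 5-Lipschitz. ∎

**Lemma B.2.** *For $0\le t\le T$ and $0<r\le4$, there is a function $\Pi$ with $\int\Pi\le C_dr^{-d/2}$ such that*

$$\frac{\mathbf 1\{z-x\in M_t(x,r)\}}{|M_t(x,r)|}\le\Pi(z)\qquad\text{for all }x\in\mathbb B,\ z\in\mathbb R^d.$$

*Proof.* We use two published facts.

- A log-concave density with mean $x$ and covariance $\Sigma$ is at most $C_d(\det\Sigma)^{-1/2}$ everywhere. It is at least $c_d(\det\Sigma)^{-1/2}$ on $x+\frac19\Sigma^{1/2}\mathbb B$ (Lovász & Vempala, 2007, Theorem 5.14).
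- A density whose negative logarithm is $(1/r)$-strongly convex has covariance at most $rI$ (Brascamp & Lieb, 1976).

Let $G=F_t/T+\frac12\|\cdot\|^2$, and let $\pi_y$ be the density proportional to $\exp((\langle y,z\rangle-G(z))/r)$. Fix $x\in\mathbb B$ and write $M=M_t(x,r)$. The smooth function

$$y\mapsto\int\exp\big((\langle y,z-x\rangle-G(z))/r\big)\,dz$$

tends to infinity with $\|y\|$. At a minimizer $y$, the density $\pi_y$ has mean $x$. Let $\Sigma$ be its covariance and $D=(\det\Sigma)^{1/2}$. The linear term cancels in the identity

$$\frac{J_t(x,u)}r=\ln\frac{\pi_y(x)^2}{\pi_y(x+u)\,\pi_y(x-u)}.$$

By the first fact, $J_t(x,u)\le C_dr$ on $\frac19\Sigma^{1/2}\mathbb B$. Then (6) gives $|M|\ge c_dD$. For $u\in M$, the same identity gives

$$\pi_y(x+u)\ge\frac{\pi_y(x)^2}{e\,\sup\pi_y}\ge\frac{c_d}D\ge\frac{c_d}{|M|}.\tag{10}$$

Next we bound $y$. The function $G$ is 10-Lipschitz on $5\mathbb B$. If $y\ne0$, then

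$$\|y\|-10\le\ln\frac{\pi_y(x+ry/\|y\|)}{\pi_y(x)}\le C_d.$$

Hence $\|y\|\le b_d$ for a constant $b_d$ that depends only on $d$.

For fixed $z$, the Hessian of $y\mapsto\ln\pi_y(z)$ is $-\mathrm{Cov}(\pi_y)/r^2\succeq-I/r$, by the second fact. If $w$ is uniform on $\sqrt r\,\mathbb B$, it follows that $\mathbb E\ln\pi_{y+w}(z)\ge\ln\pi_y(z)-\frac12$. Jensen's inequality now gives

$$\pi_y(z)\le\frac{e^{1/2}}{|\sqrt r\,\mathbb B|}\int_{(b_d+2)\mathbb B}\pi_{y'}(z)\,dy'.$$

The right side does not depend on $x$, and its integral over $z$ is $e^{1/2}(b_d+2)^dr^{-d/2}$. Combining this with (10) proves the lemma. ∎

Call $\hat F_t$ *accurate* if $|\hat F_t-F_t|\le\varepsilon T$ on $\mathbb B$. The error on $2\mathbb B$ is then at most $2\varepsilon T$, so $|\hat J_t-J_t|\le6\varepsilon$ for $x,u\in\mathbb B$. Since $12\varepsilon\le r_j\le1$, accuracy of $\hat F_{t-1}$ implies that the sets used in round $t$ satisfy

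$$M_{t-1}(x,r_j/2)\subseteq\hat M_j\subseteq M_{t-1}(x,2r_j).\tag{11}$$

Let $\beta_t(x)=\mathbb Ef_t(Y_0)-f_t(x)$ be the bias in round $t$, where the expectation is over $u_0$ only.

**Lemma B.3.** *If $\hat F_0,\dots,\hat F_{\tau-1}$ are accurate, then $0\le\sum_{t\le\tau}\beta_t(x)\le\varepsilon T/4$ for every $x\in\mathcal N$.*

*Proof.* Let $D_t(u)=f_t(x+u)+f_t(x-u)-2f_t(x)$. This function is nonnegative and convex, and it vanishes at the origin. Since $\hat M_0$ is symmetric,

$$0\le\beta_t(x)=\tfrac12\mathbb ED_t(\lambda u_0)\le\tfrac\lambda2\mathbb ED_t(u_0).$$

Consider the potential $W_t=\int e^{-J_t(x,u)/r_0}\,du$, and note that $J_t=J_{t-1}+D_t/T$. On $\hat M_0$ we have $J_{t-1}\le2r_0$ and $D_t\le10\le Tr_0$. Using $1-e^{-a}\ge a/2$ for $a\in[0,1]$, we obtain

$$W_{t-1}-W_t\ge\frac{|\hat M_0|}{2e^2Tr_0}\,\mathbb ED_t(u_0).$$

On the other hand, (6) and (11) give

$$W_{t-1}=\int_0^\infty e^{-a}\,|M_{t-1}(x,ar_0)|\,da\le|\hat M_0|\int_0^\infty e^{-a}\max\{1,2a\}^d\,da\le C_d|\hat M_0|.$$

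Therefore

$$\mathbb ED_t(u_0)\le C_dTr_0\,\frac{W_{t-1}-W_t}{W_{t-1}}\le C_dTr_0\ln\frac{W_{t-1}}{W_t}.$$

We have $W_0=(\pi r_0)^{d/2}\le C_d$. Also $J_\tau(x,u)\le11\|u\|$ on $\mathbb B$, so integrating over $r_0\mathbb B$ gives $W_\tau\ge c_dr_0^d$. Summing over $t$ bounds the total bias by $C_d\lambda\varepsilon T\ln(1/\varepsilon)$. The choice of $\lambda$ makes this at most $\varepsilon T/4$. ∎

**Proof of Theorem 2.4.** We first bound the moments of an update, assuming that $\hat F_{t-1}$ is accurate. By (11) and convexity, $Z_j-x\in M_{t-1}(x,4r_j)$.

For $j<m$, condition on the position along the segment. Then $Z_j-x$ is a linear combination of the independent vectors $u_j$ and $u_{j+1}$, with one coefficient at least $\lambda/2$. Thus, by (6) and (11),

$$k_{j,x}\le\frac{(2/\lambda)^d}{|M_{t-1}(x,r_j/2)|}\le\frac{(16/\lambda)^d}{|M_{t-1}(x,4r_j)|}.$$

The same bound holds for $j=m$. Lemma B.2 now gives $\Lambda_j\le C_d\lambda^{-d}r_j^{-d/2}$.

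By (6) and Lemma B.1, $|\phi_{j,x}|\le A_j$ almost everywhere on $\{k_{j,x}>0\}$, where $A_j=20\sqrt{r_j}$ for $j<m$ and $A_m=4$. With first-order feedback, $r_m>1/2$ and $m=O(\ln T)$. With zeroth-order feedback, $m=0$. In both cases,

$$(m+1)\sum_{j=0}^m\Lambda_jA_j^2\le v:=C_d\,\varepsilon^{2-p}\ln^{d+2}T.$$

Put $\gamma=n/T$, and for $x\in\mathcal N$ let $X_t=\hat F_t(x)-\hat F_{t-1}(x)$. Write $\mathbb E_t$ for expectation given the past. From (7), (8), $k_{j,x}\le\bar k_j$ and $A_j\ge\varepsilon$,

$$\mathbb E_tX_t=f_t(x)+\beta_t(x),\qquad\mathbb E_tX_t^2\le\frac v\gamma,\qquad|X_t|\le\frac v{\gamma\varepsilon}.$$

Set $\eta=\gamma\varepsilon/(4v)$. Since $e^a\le1+a+a^2$ for $|a|\le1$,

$$\mathbb E_t\exp\big(\pm\eta(X_t-\mathbb E_tX_t)\big)\le\exp(\eta^2v/\gamma).$$

Let $\tau$ be the first time at which $\hat F_\tau$ is inaccurate, or $T$ if there is none. The preceding bounds hold for every $t\le\tau$. Let $L=\ln(2|\mathcal N|T)$. Apply Markov's inequality to the two exponential supermartingales stopped at $\tau$, and take a union bound over $\mathcal N$. With probability at least $1-1/T$, every $x\in\mathcal N$ satisfies

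$$\Big|\sum_{t\le\tau}(X_t-\mathbb E_tX_t)\Big|\le\frac L\eta+\frac{\eta vT}\gamma=\frac{4vLT}{n\varepsilon}+\frac{\varepsilon T}4\le\frac{\varepsilon T}2.$$

The last step uses $n\ge16vL/\varepsilon^2$, which follows from the hypothesis. Lemma B.3 adds at most $\varepsilon T/4$ to the error, and rounding to the net adds at most $\varepsilon T/4$. So $\hat F_\tau$ is accurate on this event. By the definition of $\tau$, all estimates are then accurate. ∎

### B.4 Proof of Theorem 2.5

Independent random signs in the losses $\pm\langle e_1,x\rangle$ show, by Khintchine's inequality, that $U\ge\sqrt{T/2}\ge1$.

**Construction.** Let $\tau=\lfloor T/2\rfloor$. Draw independent vectors $\xi_t=(\xi_t^0,\xi_t')\in[-1,1]^{1+d}$ with density $q(w)=\prod_i\cos^2(\pi w_i/2)$. For $\theta\in(0,1]$, $h\in(0,1/16]$ and a center $z\in\mathbb B$, define the bump

$$b(x)=\frac{\theta h^2}8\Big(1-\frac{\|x-z\|^2}{h^2}\Big)_+^2.$$

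It is continuously differentiable, with $\|\nabla b\|\le\theta h/2$. Almost everywhere, $-I/2\preceq\nabla^2b\preceq I$. In world $\sigma\in\{0,1\}$, Nature plays

$$f_t(x)=\begin{cases}\frac13\Big[\frac12\|x\|^2+\xi_t^0+\langle\xi_t',x\rangle/\sqrt d+\sigma b(x)\Big],&t\le\tau,\\[2pt] -\frac13\langle z,x\rangle,&\tau<t\le2\tau,\end{cases}$$

followed by a zero loss if $T$ is odd. All these losses are admissible and have 1-Lipschitz gradients.

**A rarely visited cell.** Consider the first phase of world 0 followed by zero losses. Comparing with the origin gives $\frac16\sum_{t\le\tau}\mathbb E\|x_t\|^2\le U$. So the expected number of first-phase plays with $\|x_t\|\ge1/2$ is at most $24U$.

A maximal $2h$-separated subset of the ball of radius $1/8$ around $\frac34e_1$ has $N\ge(16h)^{-d}$ points. The open balls of radius $h$ around these points, which we call cells, are disjoint and lie in $\{1/2\le\|x\|\le1\}$. Choose $z$ so that its cell has at most $24U/N$ expected first-phase visits in world 0. With $k=\lfloor96U/N\rfloor$, the probability of more than $k$ visits in world 0 is at most $1/4$.

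**The worlds are hard to distinguish.** In the first phase, the feedback is a fixed function of $x_t$ and $\xi_t+\sigma s(x_t)$, where

$$s(x)=\begin{cases}\big(b(x)-\langle\nabla b(x),x\rangle,\ \sqrt d\,\nabla b(x)\big)&\text{for first-order feedback,}\\ (b(x),0)&\text{for zeroth-order feedback.}\end{cases}$$

The shift vanishes outside the cell. Its squared norm is at most $S$, where $S=2d\theta^2h^2$ in the first case and $S=\theta^2h^4$ in the second. Let $P_\sigma$ be the joint law of the learner's random seed and these shifted vectors.

The Hellinger affinity of $q$ and a translate satisfies

$$\int\sqrt{q(w)\,q(w-s)}\,dw\ge1-\frac12\int\langle\nabla\sqrt q,s\rangle^2=1-\frac{\pi^2}8\|s\|^2\ge1-2S.$$

Our parameters will have $S\le1/2$. Let $Q$ be the law obtained by applying the shift only on the first $k$ visits to the cell. By backward induction on the rounds, the affinity of $P_0$ and $Q$, given a history with $i\le k$ visits, is at least $(1-2S)^{k-i}$. Their overall affinity $a$ is therefore at least $1-2kS$, and $\mathrm{TV}(P_0,Q)\le\sqrt{2(1-a)}\le2\sqrt{kS}$.

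The laws $Q$ and $P_1$ agree on histories with at most $k$ visits. Hence

$$\mathrm{TV}(P_0,P_1)\le\tfrac14+2\sqrt{kS}.$$

This is at most $1/2$ whenever $96U(16h)^dS\le1/64$. For a small enough $c_d$, the following choices ensure it:

- First-order feedback and $d=1$: $h=1/16$ and $\theta=c_dU^{-1/2}$.
- First-order feedback and $d\ge2$: $\theta=1$ and $h=c_dU^{-1/(d+2)}$.
- Zeroth-order feedback: $\theta=1$ and $h=c_dU^{-1/(d+4)}$.

In each case, $\theta h^2\ge c_dU^{-1/p}$.

**The optima differ.** Without the noise, the cumulative loss is

$$\frac\tau3\Big[\frac12\|x-z\|^2-\frac12\|z\|^2+\sigma b(x)\Big].$$

Since $a\mapsto a/2+\theta(1-a)_+^2/8$ is increasing for $a\ge0$, the minimum is attained at $z$ in both worlds. Call its value $\mu_\sigma$. Then $\mu_1-\mu_0=\Delta:=\tau\theta h^2/24$. The noise changes the minimum by at most $\sqrt T$ in expected absolute value.

Let $Y$ be the learner's total loss. It is the same function of the observations in both worlds, and $\mathbb E_\sigma|Y-\mu_\sigma|\le U+2V+\sqrt T$. By the triangle inequality,

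$$\mathbb E_0|Y-\mu_0|+\mathbb E_1|Y-\mu_1|\ge\Delta\big(1-\mathrm{TV}(P_0,P_1)\big)\ge\Delta/2.$$

Since $\sqrt T\le\sqrt2\,U$, we conclude that $U+V\ge\Delta/12\ge c_dTU^{-1/p}$. ∎

### B.5 Proof of Proposition 2.6

Let $\tau=\lfloor T/2\rfloor$, and let $z$ be a unit vector. In world $\sigma\in\{0,1\}$, the first $\tau$ losses are $\frac\sigma2(\langle z,x\rangle-\frac12)_+^2$. The next $\tau$ losses are $-\frac12\langle z,x\rangle$, and any remaining loss is zero. The optimal totals are $-\tau/2$ in world 0 and $-3\tau/8$ in world 1.

For $z$ uniform on the sphere and any $x\in\mathbb B$, we have $\mathbb P(\langle z,x\rangle>1/2)\le e^{-d/8}$ (Ball, 1997, Lemma 2.2). The first phase of world 0 does not depend on $z$. So for some fixed $z$, the learner enters this cap during that phase with probability at most $\tau e^{-d/8}\le1/32$.

Couple the two runs using the same seed. Their total losses coincide unless the cap is entered in the first phase, and they always differ by at most $9\tau/8$. The expected totals therefore differ by at most $\tau/16$. Since the optima differ by $\tau/8$, the expected regret in world 1 is at most $U-\tau/16$. ∎

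### B.6 Proof of Theorem 3.1

**Part (a).** Let $\gamma=n/T$, $\eta=T^{-1/2}$ and $\Psi(q)=-\frac2\eta\sum_i\sqrt{q_i}$. Let $q_t$ minimize $\langle q,\hat F_{t-1}\rangle+\Psi(q)$ over the simplex. Draw $x_t$ from $w_t=(1-\gamma)q_t+\gamma\mathbf 1/K$, and set

$$\hat f_t(i)=\frac{f_t(i)\,\mathbf 1\{x_t=i\}}{w_{t,i}},\qquad\hat F_t=\sum_{s\le t}\hat f_s.$$

For nonnegative losses, the standard FTRL bound for this regularizer states that, for every arm $i$,

$$\sum_t\langle q_t,\hat f_t\rangle-\hat F_T(i)\le\frac{2\sqrt K}\eta+\eta\sum_{t,j}q_{t,j}^{3/2}\hat f_t(j)^2.$$

Since $w_t\ge q_t/2$, the right side has expectation at most $4\sqrt{KT}$. The estimates are unbiased and exploration adds at most $n$. This proves the bound $U$.

For the other side, we use the argument of Gofer & Mansour (2016). Put $\Phi_t=\min_q\{\langle q,\hat F_t\rangle+\Psi(q)\}$. Then $\Phi_t-\Phi_{t-1}\le\langle q_t,\hat f_t\rangle$ and $\Phi_T-\Phi_0\ge\min_i\hat F_T(i)$. Also $f_t(x_t)\ge(1-\gamma)\langle q_t,\hat f_t\rangle$. Together these give

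$$(-\mathrm{Reg}_T)_+\le n+\max_i\big(F_T(i)-\hat F_T(i)\big)_+.$$

For $a>0$, the inequality $e^{-y}\le1-y+y^2/2$ on $y\ge0$ and the bound $\mathbb E_t\hat f_t(i)^2\le K/\gamma$ imply

$$\mathbb E\exp\big(a(F_T(i)-\hat F_T(i))\big)\le\exp\big(a^2TK/(2\gamma)\big).$$

The expected maximum is thus at most $\ln(K+1)/a+aTK/(2\gamma)$. Optimizing over $a$ gives the bound $V$.

**Part (b).** We have $U\ge\sqrt{KT}/20$ by Auer et al. (2002, Theorem 5.1). Padding with zero losses shows that $-V\le\mathbb E\,\mathrm{Reg}_t\le U$ for all $t\le T$.

*Construction.* Label the arms $0,\dots,k$, where $k=K-1$. Let $\tau=\lfloor T/3\rfloor$ and $\delta=c_0\min\{1,\sqrt{K\ln K/U}\}$, for a small universal $c_0\le1/4$. Draw $\theta$ uniformly from $[1/4,1/2]^k$. In world 0, set $a=\theta$. In world $j\ge1$, set $a=\theta+\delta e_j$. Nature plays three phases of length $\tau$, followed by zeros:

| Phase | Loss of arm 0 | Loss of arm $i\ge1$ |
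|---|---|---|
| 1 | $0$ | independent Bernoulli$(\theta_i)$ |
| 2 | $1$ | $1-a_i$ |
| 3 | $0$ | $\delta$ |

Let $H$ consist of the learner's seed and its first-phase observations. The law of $(H,\theta)$ is the same in every world. Let $N_j$ count the first-phase pulls of arm $j$. Since $L_\tau^*=0$, the bound $\mathbb E\,\mathrm{Reg}_\tau\le U$ gives $\sum_{j\ge1}\mathbb EN_j\le4U$.

Write $P_j$ for the law of $(H,a)$ in world $j$, and let $\bar P=\frac1k\sum_{j\ge1}P_j$.

*The third phase is a test.* Let $Y\in[0,\delta\tau]$ be the learner's third-phase loss, which is a function of $(H,a)$. Let $I=L_{3\tau}^*-L_{2\tau}^*$. Because $Y-I=\mathrm{Reg}_{3\tau}-\mathrm{Reg}_{2\tau}$, we have $|\mathbb E(Y-I)|\le U+V$ in every world.

Put $\zeta=\max_{i\ge1}|F_\tau(i)-\tau\theta_i|$, so that $\mathbb E\zeta\le\sqrt{k\tau/4}\le20U$. In world 0, $L_{2\tau}^*\ge\tau-\zeta$ and $L_{3\tau}^*\le\tau$, so $I\le\zeta$. In world $j\ge1$, $L_{2\tau}^*\le\tau-\delta\tau+\zeta$ and $L_{3\tau}^*\ge\tau-\zeta$, so $I\ge\delta\tau-2\zeta$. Consequently,

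$$\delta\tau-60U-2(U+V)\le\mathbb E_{\bar P}Y-\mathbb E_0Y\le\delta\tau\,\mathrm{TV}(P_0,\bar P).$$

It remains to show that $\mathrm{TV}(P_0,\bar P)\le1/2$.

*The test is hard.* Let $\mathcal L_j(s)$ be the likelihood of the observed first-phase losses of arm $j$ under mean $s$. Define

$$\ell_j=\ln\frac{\mathcal L_j(\theta_j)}{\mathcal L_j(\theta_j+\delta)},\qquad\kappa_j=\mathbb E\ell_j.$$

The chain rule for relative entropy gives $\kappa_j\le6\delta^2\mathbb EN_j$. Hence $\frac1k\sum_j\kappa_j\le48c_0^2\ln K$. By Pinsker's inequality,

$$\mathbb E(-\ell_j)_+\le\mathbb E(e^{-\ell_j}-1)_+\le\sqrt{\kappa_j/2}.$$

Thus $\mathbb E(\ell_j)_+\le\kappa_j+\sqrt{\kappa_j/2}$. By concavity, for a universal constant $C$,

$$\frac1k\sum_j\mathbb E(\ell_j)_+\le Cc_0\ln K.\tag{12}$$

On the support of $P_0$, the density ratio of $P_j$ to $P_0$ is

$$Z_j=\mathbf 1\{a_j\ge\tfrac14+\delta\}\,\frac{\mathcal L_j(a_j-\delta)}{\mathcal L_j(a_j)}.$$

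The prior and the likelihood both factorize over arms. So under $P_0$, the $Z_j$ are independent given $H$, and

$$\mathbb E_0[Z_j\mid H]=\int_{1/4}^{1/2-\delta}\mathcal L_j\Big/\int_{1/4}^{1/2}\mathcal L_j\le1.$$

For $B\ge1$, let $Z_j'=\min\{Z_j,B\}$ and $\bar Z'=\frac1k\sum_jZ_j'$. Since $P_j(a_j>1/2)=4\delta$, a change of measure gives

$$1-\mathbb E_0Z_j'\le4\delta+\mathbb E(1-Be^{-\ell_j})_+.\tag{13}$$

Moreover, $\mathrm{TV}(P_0,\bar P)\le\mathbb E_0(1-\bar Z')_+$.

If $k<256$, take $B=1$. Then $\bar Z'\le1$ and $(1-e^{-\ell_j})_+\le(\ell_j)_+$. By (12) and (13), the total variation is at most $4c_0+Cc_0\ln256$.

If $k\ge256$, take $B=\sqrt k$. Given $H$, the variable $\bar Z'$ has mean at most 1 and variance at most $B/k$. Also $(1-Be^{-\ell_j})_+\le(\ell_j)_+/\ln B$. Therefore

$$\mathrm{TV}(P_0,\bar P)\le1-\mathbb E_0\bar Z'+\sqrt{B/k}\le4c_0+\frac{2Cc_0\ln K}{\ln k}+\frac14.$$

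In both cases, a small enough $c_0$ makes the total variation at most $1/2$. This proves (b).

For the minimax rate, apply (b) with $U=V$, and apply (a) with $n=(K\ln K)^{1/3}T^{2/3}$. If this $n$ exceeds $T/2$, use the trivial bound $\mathcal R_T\le T$. ∎

### B.7 Proof of Corollary 3.2

On a fair sequence, both groups have the same optimal total $L^*$, and the overall optimum is $2L^*$. Write $R_g=Y_g-L^*$. The overall regret is $R_1+R_2$, and the disparity is $|R_1-R_2|$. Running a separate learner with near-minimax absolute regret on each group gives $\rho_T\le2\mathcal R_T$.

Conversely, suppose a learner achieves $\rho$. Given any $f_1,\dots,f_T$, present these losses as group 1, followed by $T$ copies of $F_T/T$ as group 2. This sequence is admissible and fair, and $R_2\ge0$ on every run. Hence

$$\mathbb E|R_1|\le\mathbb E|R_1-R_2|+\mathbb ER_2\le\tfrac32\mathbb E|R_1-R_2|+\tfrac12\mathbb E(R_1+R_2)\le2\rho.$$

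The first $T$ rounds thus define a learner with expected absolute regret at most $2\rho$ on every sequence, so $\mathcal R_T\le2\rho_T$. ∎
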